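# Which Persistent Errors Need a Counterexample? Self-Correction of Regular Languages with Pump Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic Minimally Adequate Teacher (pMAT), such as a language model labeling the words of a regular language, makes errors that survive resampling. Existing exact learners repair these errors with counterexamples. We ask which of them can be repaired without any. For targets with at most $n$ states, the answer is a sharp threshold on word length. We present PACE (**P**ump-**A**nd-**C**ompare **E**limination), which recovers the true label of *every* word of length at least $n-1$ in polynomial time from noisy membership queries alone. At any fixed rate of independent noise below $1/2$, it uses $O(n^4\log n)$ queries and needs no margin between states. It also tolerates adversarial errors that remain a minority along pumping sequences. At length $n-2$, no algorithm can improve on the teacher's answer in the worst case. We then consider teachers that are reliable only up to a polynomial length $\ell$, and find a second threshold at $(1+\widetilde\Theta(1/n))\ell$. Beyond it, correction needs superpolynomially many queries, and so does learning from exact counterexamples of that length.

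## 1 Introduction

Automata serve as monitors, shields and reward machines, and large language models (LLMs) offer a way to obtain them from informal descriptions. Chen et al. (2026a) model this process by a pMAT. As in Angluin (1987), a learner asks *membership queries* (MQs) and *equivalence queries* (EQs), but some MQ answers are persistently wrong. They show that repeating a query does not remove such an error, and conclude that a counterexample is required. Their CAPAL algorithm, and the CEDAR system built on it (Chen et al., 2026b), use counterexamples for this purpose.

There is another possibility: the teacher's answers on *other* words may expose the error. Suppose an engineer needs to know whether one recorded trajectory satisfies a specification. She has an LLM judge and a bound $n$ on the number of states, but no simulator to supply counterexamples. She cannot learn the automaton, since that takes exponentially many MQs even without noise (Angluin, 1981). Can she still obtain the true label of her trajectory? In the terminology of Blum et al. (1993), on which inputs are regular languages self-correctable?

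The closest earlier result is due to Ron & Rubinfeld (1995). Under independent persistent noise of a fixed rate, they correct most labels with respect to the uniform distribution. This gives no guarantee for a prescribed word. Angluin et al. (1997) tolerate finitely many malicious errors, and Bshouty & Owshanko (2001) tolerate randomly missing answers, but both use EQs. Ye et al. (2024) study experimentally how an $L^\star$-style learner responds to several kinds of noise. CAPAL's class query averages over many suffixes, but it compares two prefixes without certifying a label, and its cost depends on a noise margin.

A second line of work concerns automata that are given explicitly. The theory of hyper-minimization describes which automata differ on only finitely many words (Badr et al., 2009; Gawrychowski et al., 2011). It suggests that long words are special, because their labels are governed by the *kernel*, the set of states reached by infinitely many words. An oracle gives no efficient access to the kernel, however, since most of it may lie behind a combination lock.

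Our approach starts from pumping, but the pumping lemma alone does not suffice. A word of length $n-1$ need not traverse any loop. When it does, we do not know which factor is the loop, and pumping a wrong factor can give a consistently wrong label. PACE therefore treats each guess as a *claim* and tests conflicting claims against each other. Each conflict either refutes a claim or reveals a new kernel state. A counting argument shows that the states found so far always suffice.

We make three contributions:

1. We prove that every word of length at least $n-1$ can be corrected in polynomial time without counterexamples, and that $n-1$ is optimal (Theorem 1, Proposition 1).
2. We do so under a deterministic condition on the errors. The result covers word-dependent noise rates, pairwise independent noise, and some exponentially large adversarial error sets (Section 3.2, Corollary 1).
3. For teachers that are reliable only up to a given length, we determine, up to logarithmic factors, how far beyond that length efficient correction and learning extend (Theorems 2 and 3).

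## 2 Preliminaries

**Deterministic Finite Automata.** A DFA $\mathcal M$ over $\Sigma$ has a finite set of states, an initial state $q_0$, total transitions $q\mapsto q\cdot a$, and a label in $\{0,1\}$ at each state. We write $\mathcal M[w]=q_0\cdot w$ for the state reached by $w$, and $\mathcal M(w)$ for its label. The label of $q\cdot w$ is $\mathcal M_q(w)$. Two states $p,q$ *disagree on* $w$ if $\mathcal M_p(w)\ne\mathcal M_q(w)$.

**Persistent membership oracles.** Throughout, the target $\mathcal M$ has at most $n$ states, and the bound $n\ge2$ is known. We cache the first answer to each MQ, so the membership oracle is a fixed function $g:\Sigma^*\to\{0,1\}$. A word $w$ is an *error* if $g(w)\ne\mathcal M(w)$. An EQ submits a DFA and receives either OK or a word that the DFA misclassifies.

## 3 Self-Correction in pMATs

### 3.1 The correction problem

A *corrector* receives $n$ and a word $z$, asks MQs, and must output $\mathcal M(z)$. Some assumption on $g$ is necessary, since otherwise $g$ could simply describe a different target. We assume that errors do not dominate under pumping. Fix an integer $R\ge1$, known to the corrector.

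**Definition 3.1** (Soundness). *A* line *is a set $\{xy^ie:0\le i<R\}$ with $y\ne\varepsilon$. The oracle is* sound on a line *if fewer than $R/2$ of its words are errors. It is* sound up to length $\ell$ *if it is sound on every line whose words all have length at most $\ell$.*

### 3.2 Examples and a first obstruction

An oracle with $N$ errors in total is sound on all lines for $R=2N+1$. So is an oracle whose errors are an arbitrary set of words shorter than $N$, because the words of a line have distinct lengths. In the second case there may be exponentially many errors. Under independent noise of rate below $1/2$, any fixed line is sound except with probability exponentially small in $R$.

Even a single error can be undetectable on a short word.

**Proposition 1** (Short words). *Let $z$ be any word with $|z|\le n-2$. For $R\ge3$, no corrector determines $\mathcal M(z)$ for all targets and all oracles sound on every line. If labels are flipped independently with probability $\eta<1/2$, every corrector errs on $z$ with probability at least $\eta$ for some target.*

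*Proof.* Both $\emptyset$ and $\{z\}$ have DFAs with at most $n$ states, and the oracle $g\equiv0$ is sound for both. Under independent noise, the two oracle distributions differ only at $z$. Their total variation distance is $1-2\eta$, so the two error probabilities sum to at least $2\eta$. □

## 4 PACE Algorithm

Let $|z|\ge n-1$. Write $z=z_0c_1\cdots c_{n-1}$ with letters $c_i$, and put
$$\Gamma=\{c_1,\dots,c_{n-1}\},\qquad u_s=z_0c_1\cdots c_s,\qquad c(s,t)=c_{s+1}\cdots c_t .$$

**Pump query.** A *pumped word* is a word given with a factorization $xy^ne$, where $y\ne\varepsilon$. Concatenation on either side preserves this property. For $1\le D\le n^2$, let $\mathrm{vote}(D)$ be the majority of $g$ on the line
$$\{xy^{n+Di}e:0\le i<R\},\tag{1}$$
with ties broken in a fixed way.

A *pump query* starts with the candidate periods $1,\dots,n$. While two surviving candidates $d,d'$ have different votes, it discards the one whose vote differs from $\mathrm{vote}(dd')$. It then returns the common vote of the survivors. If the lines (1) are sound, the result is the true label (Lemma 1). Every value $\mathcal M(\cdot)$ used by the algorithm is obtained by a pump query and cached.

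**A partial kernel.** Let
$$P=\{u_s\,c(s,s')^n:0\le s<s'\le n-1\}.$$
We keep a set $A$ of pumped words and a set $E$ of suffixes. The *row* of a pumped word $\alpha$ is $(\mathcal M(\alpha e))_{e\in E}$. Members of $A$ have distinct rows. The table is *closed* if every $\alpha\in P\cup A\Gamma$ has the same row as a member of $A$, which we denote by $[\alpha]$.

A closed table defines an automaton $\mathcal K$ over $\Gamma$ with no initial state. Its states are the words $\alpha\in A$, with labels $\mathcal M(\alpha)$ and transitions $\alpha\cdot a=[\alpha a]$.

**Claims.** A *claim* $(\alpha,s)$ asserts that $\mathcal M[\alpha]=\mathcal M[u_s]$. Its *value* is $\mathcal M(\alpha\,c(s,n-1))$, so a true claim has value $\mathcal M(z)$. A claim is *eligible* if $s\le t$, where
$$t=n-|A|.$$

This choice of $t$ serves two purposes. The words of $A$ and the prefixes $u_0,\dots,u_t$ number $n+1$, which forces a true eligible claim. The rest of $z$ has length $|A|-1$, which is exactly long enough for a disagreement in $\mathcal K$ to imply a disagreement on a pumped word.

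---

**Algorithm 1:** PACE

**Input:** $n$, $R$, the oracle $g$, and a word $z$ with $|z|\ge n-1$. **Output:** $\mathcal M(z)$.

Set $A\leftarrow\emptyset$, $E\leftarrow\{\varepsilon\}$ and $C\leftarrow\{(u_s\,c(s,s')^n,\ s):0\le s<s'\le n-1\}$. Then repeat:

1. **Close.** While the row of some $\beta\in P\cup A\Gamma$ differs from every row of $A$, add $\beta$ to $A$ and add $(\beta,0),\dots,(\beta,n-1)$ to $C$. Build $\mathcal K$. Set $t\leftarrow n-|A|$ and $\tau\leftarrow c(t,n-1)$.
2. **Stop.** If all eligible claims in $C$ have the same value, return it.
3. **Pick a conflict.** Choose eligible $(\alpha_1,s_1),(\alpha_2,s_2)\in C$ with different values. Put $v_i=c(s_i,t)$, and let $q_i=[\alpha_i]\cdot v_i$ in $\mathcal K$.
4. **Choose a test.** If $q_1,q_2$ agree on $\tau$, set $w\leftarrow\tau$. Otherwise let $w$ be a pumped word on which they disagree (Lemma 2).
5. **Refine or eliminate.** If $\mathcal M(\alpha_iv_iw)\ne\mathcal K_{q_i}(w)$ for some $i$, add the suffix supplied by Lemma 3 to $E$. Otherwise delete from $C$ the claim $(\alpha_i,s_i)$ for which $\mathcal M(\alpha_iv_iw)\ne\mathcal M(u_tw)$.

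---

All choices follow a fixed order. The run aborts if $|A|>n$ or no claim is eligible. Neither happens when the pump queries are correct.

**Theorem 1** (Self-correction). *Let $|z|\ge n-1$. There is a set of $O(n^5)$ lines, determined by $\mathcal M,n,z,R$, whose words have length at most $|z|+2n^4R$, with the following property. If $g$ is sound on these lines, then PACE returns $\mathcal M(z)$ in time $\mathrm{poly}(n,R,|z|)$ and queries only words on these lines. Moreover,*
$$\#\mathrm{EQ}=0,\qquad\#\mathrm{MQ}=O(n^4R).$$
*(Proof in App. A.1–A.2.)*

The number of queries depends on neither $|z|$ nor $|\Sigma|$. Every queried word contains an $n$-th power, so the oracle may be arbitrarily wrong on all other words.

**Corollary 1** (Random noise). *Suppose each word $w$ is an error independently, with an unknown probability $\eta_w\le\eta<1/2$. For each $z$ with $|z|\ge n-1$, PACE with a suitable $R$ returns $\mathcal M(z)$ with probability at least $1-\delta$, using*
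$$O\!\left(\frac{n^4\log(n/\delta)}{(1-2\eta)^2}\right)$$
*MQs. If the errors are only pairwise independent, $O(n^9/(\delta(1-2\eta)^2))$ MQs suffice. (Proof in App. A.2.)*

In the independent case, we may run PACE on $z$ with failure probability $\frac\delta2(2|\Sigma|)^{-|z|}$, still in polynomial time. These probabilities sum to at most $\delta$. With probability at least $1-\delta$, the noisy oracle thus becomes an exact one on all words of length at least $n-1$ simultaneously.

**Running example.** In the example of Chen et al. (2026a), the target accepts the words with an even number of $a$'s. The word $a$ is mislabeled, and a counterexample repairs it.

Run PACE with $n=2$ and $z=a$. Then $P=\{aa\}$, and closing the table gives $A=\{aa,aaa\}$ and $t=0$. The eligible claims $(aa,0)$ and $(aaa,0)$ have values $0$ and $1$. Their states disagree on the pumped word $w=(aa)^2$. Pump queries give $\mathcal M(aaw)=1$, $\mathcal M(aaaw)=0$ and $\mathcal M(w)=1$. The second claim is deleted, and PACE correctly returns $0$.

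## 5 Oracles with a Horizon

PACE recovers a label by consulting longer words. An LLM, however, may be reliable only up to some length $\ell$, which we call its *horizon*, while a pMAT may return much longer counterexamples. This section studies words beyond the horizon.

### 5.1 Reaching past the horizon

**Theorem 2** (Extrapolation). *Let $g$ be sound up to a known length $\ell\ge4n^5R$, and let $\lambda\ge1$. If $n-1\le|z|\le\lambda\ell$, then $\mathcal M(z)$ can be computed from MQs of length at most $\ell$ in time*
$$\mathrm{poly}(n,R,|z|)\cdot\binom{\lceil2(n+1)\lambda\rceil}{2n}.$$
*(Proof in App. A.3.)*

The bound is polynomial for $\lambda=1+O(1/n)$. This also gives a learner when $g$ is exact up to length $\ell\ge4n^5$. The queries of Rivest & Schapire (1993) exceed the longest counterexample by at most $n$ letters, so their algorithm remains polynomial for counterexamples of length $(1+O(1/n))\ell$.

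### 5.2 Errors that counterexamples cannot repair efficiently

**Theorem 3** (Horizon barrier). *Let $\Sigma=\{0,1\}$, $\ell\ge1$ and $\lambda>1$, and let $n$ be sufficiently large. Put*
$$b=\lceil\log_2(\lambda\ell+n)\rceil,\qquad r=\left\lfloor\frac{n-2}{6(b+1)}\right\rfloor,$$
*and assume $r\ge1$. Let $g$ be exact up to length $\ell$ and answer $0$ on longer words.*

*(a) There is a word of length at most $\lambda\ell+n$ on which every corrector with success probability $2/3$ needs at least $\lambda^r/3$ MQs in the worst case.*

*(b) There is an exact equivalence oracle, returning a counterexample of length at most $\lambda\ell+6n^6$ whenever one exists, for which the following holds. Every learner that identifies each target with probability $2/3$, using hypotheses with at most $2^n$ states, needs $\Omega(\min\{\lambda^r,2^{cn}\})$ queries in the worst case. Here $c>0$ is an absolute constant.*

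*(Proof in App. A.4.)*

Both bounds are unconditional. For polynomial $\ell\ge n^7$, they are superpolynomial as soon as lengths reach $(1+\omega(\log^2n/n))\ell$. At lengths of order $\ell^2$ they become $2^{\Omega(n)}$, comparable to querying all words shorter than $2n$ and ignoring the counterexamples.

Chen et al. (2026a) measure a teacher by its error rate on the MQs asked when counterexamples are shortest. Those MQs have length $O(n)$, so for such $\ell$ the teacher in Theorem 3 has error rate zero. That measure therefore cannot by itself bound the cost of learning from a pMAT.

Table 1: **Worst-case cost of correcting one label,** for a polynomial horizon $\ell\ge4n^5R$.

| Word lengths allowed | Number of MQs | Result |
|---|---|---|
| at most $n-2$ | no number suffices | Proposition 1 |
| $n-1$ to $\ell-2n^4R$ | $O(n^4R)$ | Theorem 1 |
| $n-1$ to $(1+O(1/n))\ell$ | polynomial | Theorem 2 |
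| $n-1$ to $(1+\omega(\log^2n/n))\ell$ | superpolynomial | Theorem 3 |

## 6 Discussion and Conclusion

Whether a persistent error can be corrected depends on the length of the word. Below $n-1$, an error can pass for an exception built into the target. From $n-1$ to slightly past the horizon, the teacher's other answers expose it in polynomial time. Further out, even exact counterexamples do not restore efficient learning.

Several limitations remain. PACE needs a bound on the number of states, and we do not claim that its exponent is optimal. The lower threshold is exact, but the width of the correctable region past the horizon is determined only up to a factor $\log^2n$. We report no experiments. Whether a particular LLM is sound on lines is an empirical question, and systematic miscounting would violate the condition.

The proof of Theorem 1 only compares labels for equality. It therefore applies to Moore machines with arbitrary outputs, with plurality votes in place of majorities.

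## A Appendix

**Known ingredients.** The stabilization step in Lemma 2 appears in Gawrychowski et al. (2011). Lemma 3 is the counterexample analysis of Rivest & Schapire (1993). Lemma 5 uses the partition argument of Moore (1956). Appendix A.4 adapts the approximate-fingerprint method of Angluin (1990) and the idea of neutralizing MQs from Angluin & Kharitonov (1995). Lemma 7 is in the spirit of the streaming lower bounds of Chakrabarti & Kale (2016). We prove everything that we use.

### A.1 Correctness of PACE

**Lemma 1** (Pump queries). *If $g$ is sound on the lines (1) for all $D\le n^2$, the pump query returns $\mathcal M(xy^ne)$. It uses at most $2nR$ MQs.*

*Proof.* Let $p_j=\mathcal M[xy^j]$. Two of $p_0,\dots,p_n$ coincide, so some $d^*\in\{1,\dots,n\}$ satisfies $p_{j+d^*}=p_j$ for all $j\ge n$.

If $d^*$ divides $D$, every word of (1) has true label $\mathcal M(xy^ne)$. By soundness, $\mathrm{vote}(D)$ equals this label. In particular $\mathrm{vote}(d^*)=\mathrm{vote}(d^*d)$ for every $d\le n$. Hence $d^*$ is never discarded, and the returned vote is correct.

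There are $n$ initial votes and at most $n-1$ further ones, each costing $R$ MQs. □

**Lemma 2** (Late disagreements can be pumped). *Let $\mathcal K$ have $k\le n$ states. If $p,q$ disagree on a word of length $k-1$, then they disagree on a pumped word $xy^ne$ with $|x|,|y|,|e|\le n^2$. Such a word can be found in polynomial time from $\mathcal K$.*

*Proof.* Write $p\equiv_jq$ if $p,q$ agree on all words of length at least $j$. These equivalence relations become coarser as $j$ grows. Also, $p\equiv_{j+1}q$ holds exactly when $p\cdot a\equiv_jq\cdot a$ for every letter $a$. So once two consecutive relations coincide, all later ones do. Since $\equiv_0$ has at most $k$ classes, the sequence is constant from $j=k-1$ on.

By assumption $p\not\equiv_{k-1}q$, so $p,q$ disagree on a word of length at least $k^2$. The path of this word in the product graph $\mathcal K\times\mathcal K$ repeats a vertex. Hence some vertex lies on a cycle, is reachable from $(p,q)$, and reaches a pair with different labels. Graph search finds such a vertex. Let $x$, $y$ and $e$ label a shortest path to it, a shortest cycle through it, and a shortest path from it to such a pair. □

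For the rest of this subsection, assume that all pump queries are correct. Words with distinct rows reach distinct states of $\mathcal M$. Thus $1\le|A|\le n$ after Step 1, and $0\le t\le n-1$. Note also that $A\subseteq P\cup A\Gamma$.

**Lemma 3** (Refinement). *Let the table be closed, and let $\alpha\in P\cup A$ and $v\in\Gamma^*$ satisfy $\mathcal M(\alpha v)\ne\mathcal K_{[\alpha]}(v)$. With $O(\log(|v|+2))$ pump queries, one finds a suffix of $v$ whose addition to $E$ forces $A$ to grow.*

*Proof.* Write $v=a_1\cdots a_m$, and set $\beta_0=\alpha$ and $\beta_j=[\beta_{j-1}]a_j$. Consider the pumped words
$$\omega_{-1}=\alpha v,\qquad\omega_j=[\beta_j]a_{j+1}\cdots a_m\quad(0\le j\le m).$$
Since $\mathcal M(\omega_m)=\mathcal K_{[\alpha]}(v)$, the first and last labels differ. Binary search finds $j$ with $\mathcal M(\omega_{j-1})\ne\mathcal M(\omega_j)$.

For $e=a_{j+1}\cdots a_m$, this says that $\mathcal M(\beta_je)\ne\mathcal M([\beta_j]e)$. The row of $\beta_j\in P\cup A\Gamma$ already differs from the rows of all members of $A$ except $[\beta_j]$. After adding $e$, it differs from that row too. □

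**Lemma 4** (A true claim survives). *At every execution of Step 2, $C$ contains a true eligible claim.*

*Proof.* A true claim $(\alpha,s)$ satisfies $\mathcal M(\alpha\,c(s,t)w)=\mathcal M(u_tw)$ for all $w$ and all $t\ge s$. It is therefore never deleted, and it suffices to show that a true eligible claim has been inserted.

List the words of $A$ together with $u_0,\dots,u_t$. The list has $|A|+t+1=n+1$ entries, so two entries reach the same state of $\mathcal M$. They cannot both come from $A$, which leaves two cases.

- They are $\alpha\in A$ and $u_s$. Then $(\alpha,s)$ is true and eligible. It was inserted when $\alpha$ joined $A$.
- They are $u_s$ and $u_{s'}$ with $s<s'\le t$. Then $c(s,s')$ is a loop at $\mathcal M[u_s]$, so the initial claim $(u_s\,c(s,s')^n,s)$ is true and eligible. □

By Lemma 4, any returned value equals $\mathcal M(z)$.

It remains to check that Step 5 can always be carried out. Suppose $q_1,q_2$ agree on $\tau$, so that $w=\tau$. The labels $\mathcal M(\alpha_iv_i\tau)$ are the values of the two claims, and these differ. So $\mathcal K$ mispredicts one of them, and Lemma 3 applies with $v=v_iw$.

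The elimination branch is thus reached only when $w$ is pumped and $\mathcal K$ correctly predicts two different labels. Then $u_tw$ is pumped, so its label is available. That label differs from exactly one of the two.

### A.2 Complexity analysis

*Proof of Theorem 1.* Call the run in which every pump query returns the true label the *ideal run*. Its sequence of pump queries depends only on $\mathcal M,n,z$.

**Number of pump queries.** Each refinement enlarges $A$, so there are at most $n-1$ refinements, and $|E|\le n$. There are at most $\binom n2+n^2$ insertions into $C$, and hence at most that many eliminations. The ideal run therefore stops after $O(n^2)$ iterations, and by App. A.1 it returns $\mathcal M(z)$.

The table has at most $(|P|+|A||\Gamma|)\,|E|=O(n^3)$ entries. The values of claims and the tests in Step 5 take $O(n^2)$ pump queries. The binary searches take $O(n\log n)$. The total is $O(n^3)$.

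**Length of queries.** Words of $P$ have length at most $|z|+n(n-1)$. Each word of $A\Gamma$ extends a word of $P$ by at most $n$ letters. Every appended suffix has length at most $n+(n+2)n^2$. So every pump query concerns a word $xy^ne$ of length at most $|z|+3n^3$, with $|y|\le n^2$. Its lines add at most $n^4(R-1)$ letters, for a total of at most $|z|+2n^4R$.

**The actual run.** Take the $n^2$ lines (1) of each pump query in the ideal run, $O(n^5)$ lines in all. If $g$ is sound on them, Lemma 1 and induction on the queries show that the actual run equals the ideal run. It uses $O(n^3)\cdot2nR$ MQs and polynomial time. □

*Proof of Corollary 1.* The lines of Theorem 1 do not depend on the noise, and each consists of $R$ distinct words. By Hoeffding's inequality, a given line is unsound with probability at most $\exp(-R(1-2\eta)^2/2)$. Under pairwise independence, Chebyshev's inequality gives the bound $1/(R(1-2\eta)^2)$.

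A union bound over $O(n^5)$ lines shows that $R=O(\log(n/\delta)/(1-2\eta)^2)$ suffices in the first case, and $R=O(n^5/(\delta(1-2\eta)^2))$ in the second. □

### A.3 Extrapolation beyond the horizon

**Lemma 5** (Deleting blocks). *Let $w=xy_1\cdots y_{2n}e$. Then $\mathcal M(w)$ can be computed in polynomial time from the labels*
$$T(i,j)=\mathcal M(xy_1\cdots y_i\,y_{j+1}\cdots y_{2n}e),\qquad0\le i<j\le2n.$$

*Proof.* Say that an index $j\in\{0,\dots,2n\}$ *supports* a bit $\sigma$ if some $i<j$ satisfies $T(i,j)=\sigma$ and $T(i,k)=T(j,k)$ for all $k>j$. Let $p_j=\mathcal M[xy_1\cdots y_j]$ and $e_j=y_{j+1}\cdots y_{2n}e$.

At least $n+1$ indices $j$ have $p_j=p_i$ for some $i<j$. Each of them supports $\mathcal M(w)$.

Now suppose $j$ supports the other bit, with witness $i$. Then $p_i,p_j$ agree on $e_{j+1},\dots,e_{2n}$. They disagree on $e_j$, since $\mathcal M_{p_j}(e_j)=\mathcal M(w)$. So $e_j$ strictly refines the partition of the states induced by $e_{j+1},\dots,e_{2n}$. This happens for at most $n-1$ indices.

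Hence $\mathcal M(w)$ is the bit with more support. □

*Proof of Theorem 2.* Put $\Delta=2n^4R$ and $h=\lfloor(\ell-\Delta-n)/(2n)\rfloor$. Since $\ell\ge4n^5R\ge(n+1)(\Delta+3n)$, we have $h\ge\ell/(2(n+1))$.

Write $z=xy_1\cdots y_m$ with $|x|=n-1$, $|y_i|\le h$ and $m\le\lceil2(n+1)\lambda\rceil$. For $S\subseteq\{1,\dots,m\}$, let $z_S$ be $x$ followed by the blocks indexed by $S$, in order. We compute $\mathcal M(z_S)$ recursively, with memoization, starting from the full set.

- If $|S|<2n$, then $n-1\le|z_S|\le\ell-\Delta$, and Theorem 1 applies.
- If $|S|\ge2n$, apply Lemma 5 to the first $2n$ blocks of $S$. This makes $O(n^2)$ calls on proper subsets of $S$.

Every visited set of size at least $2n$ contains all indices after its $2n$-th element. Indeed, the full set has this property, and deleting some of the first $2n$ elements preserves it. Each such set is therefore determined by its first $2n$ elements, so there are at most $\binom m{2n}$ of them. □

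### A.4 The horizon barrier

**Gates.** Fix $r,b\ge1$ and a set $U\subseteq0\{0,1\}^b$ of $N$ *items*. Parse binary words from the left into *tokens*, which are the words of $0\{0,1\}^b$, and *separators*, which are single letters $1$.

For $s\in U^r$, the *gate* $G_s$ is the language of words $y_11\cdots y_r1$ in which each $y_i$ is a sequence of tokens that includes $s_i$. If $\pi$ lists every item once, then $z^*=(\pi1)^r$ belongs to every gate.

A gate has a DFA with $r(3b+2)+2$ states. Each stage uses two states between tokens, recording whether $s_i$ has been found. It uses three states at each of the $b$ positions inside a token: already found, matching so far, and mismatched. There are also an accepting state and a sink. Two gates are concatenated by sharing the sink and replacing the accepting state of the first by the initial state of the second.

**Lemma 6** (Short words miss the gate). *For uniform $s$, a fixed word of length at most $\ell$ has a prefix in $G_s$ with probability at most $\big(\ell/(rN(b+1))\big)^r$.*

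*Proof.* Such a prefix must end at the $r$-th separator. If its $i$-th stage has $k_i$ tokens, the probability is at most $\prod_i(k_i/N)$. Since $\sum_ik_i\le\ell/(b+1)$, the AM–GM inequality gives the bound. □

*Proof of Theorem 3(a).* Take $b,r$ as in the theorem. Put $L=\lambda\ell+n$ and $N=\lfloor(L/r-1)/(b+1)\rfloor\le2^b$. Then $|z^*|\le L$ and
$$rN(b+1)\ge L-r(b+2)\ge\lambda\ell .$$
So the probability in Lemma 6 is at most $\lambda^{-r}$.

Run a corrector with at most $T$ queries on $z^*$. For the target $\emptyset$, every answer is $0$, and the output is $0$ with probability at least $2/3$. For a uniformly random target $G_s$ and the same coins, the run changes with probability at most $T\lambda^{-r}$. The correct output is now $1$, so $T\lambda^{-r}\ge1/3$. □

For part (b), we also need counterexamples that reveal almost nothing. A *list* is a concatenation of items.

**Lemma 7** (Small automata confuse full and sparse lists). *Let there be $N'=8n^3$ items, and put $a=4n^2$. From any state of a DFA with at most $2^n$ states, there are two lists that reach the same state, where the first contains every item and the second contains at most $N'/n$ distinct items. Each list has at most $(N'+1)a$ entries.*

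*Proof.* Identify each $a$-element set of items with its sorted list. For states $p,p'$, let $\mathcal C(p,p')$ be the family of such sets that lead from $p$ to $p'$. Call this family *narrow* if at least $a$ items occur in none of its members. A narrow family has at most
$$\binom{N'-a}{a}\le\binom{N'}a\exp(-a^2/N')=\binom{N'}a\exp(-2n)$$
members. There are at most $4^n<\exp(2n)$ families, so some set $X$ belongs to no narrow family.

Build the two lists in parallel, keeping their current state $p$ equal. Suppose the first list still misses at least $a$ items. The family $\mathcal C(p,p\cdot X)$ is not narrow, so one of its members $X'$ contains a missing item. Append $X'$ to the first list and $X$ to the second.

After at most $N'$ steps, fewer than $a$ items are missing. Append them to both lists. The second list then has at most $2a=N'/n$ distinct items. □

*Proof of Theorem 3(b).* Let $G_s$ be as in part (a). Let $G'_{s'}$ be a second gate with parameters
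$$N'=8n^3,\qquad b'=\lceil\log_2N'\rceil,\qquad r'=\left\lfloor\frac{n-2}{6(b'+1)}\right\rfloor .$$
The target is the concatenation $G_sG'_{s'}$, with $s,s'$ independent and uniform. It has at most $n$ states. Put $\rho=\max\{\lambda^{-r},n^{-r'}\}$. We define a *default answer* to each query that does not depend on the target.

For an MQ, the default is $0$. By Lemma 6, it differs from the oracle's answer with probability at most $\rho$.

For an EQ with hypothesis $\mathcal H$, start at $\mathcal H[z^*]$ and apply Lemma 7 a total of $r'$ times, appending a separator after each list. This gives two words $\omega^+,\omega^-$ that extend $z^*$ and reach the same state of $\mathcal H$. The word $\omega^+$, built from the full lists, belongs to every target. The word $\omega^-$, built from the sparse lists, belongs to the target with probability at most $n^{-r'}$.

The default counterexample is $\omega^+$ if $\mathcal H$ rejects both words, and $\omega^-$ otherwise. It is invalid with probability at most $\rho$. Its length is at most
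$$L+r'(b'+1)\big((N'+1)a+1\big)\le L+\tfrac n6\cdot33n^5\le\lambda\ell+6n^6 .$$
The equivalence oracle returns the default when it is valid. Otherwise it returns a shortest counterexample, or OK if there is none.

Fix the coins of a learner that makes at most $T$ queries. Its run on default answers is independent of the target, and the actual run departs from it with probability at most $T\rho$. Distinct pairs $(s,s')$ give distinct languages, so the output of the default run is correct with probability at most $(N')^{-r'}\le\rho$. Success probability $2/3$ therefore requires $(T+1)\rho\ge2/3$. Since $n^{r'}=2^{\Omega(n)}$, the bound follows. □
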